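# Each Additional Expert Can Help to Learn Stochastic Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert draws the strings of a distribution one after the other, without repetition. De la Higuera, who introduced this model, asked whether several experts can do more than one. We show that the number of independent experts gives a strict hierarchy. For every $k$ we construct a one-parameter class of non deterministic stochastic automata, with four states, three letters and real probabilities, that can be learned with probability one from $k+1$ experts. With $k$ experts, every learner fails with probability one on almost every member. Yet a single expert tells any two members apart.

With rational probabilities the threshold shows in the amount of data. For a small fixed error and a fixed confidence, $k+1$ experts need a constant number of examples, while $k$ experts need a number doubly exponential in the bit size of the target. For a related class of deterministic automata with $O(n^2)$ states, the gap is between a constant and an exponential in $n$.

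**Keywords:** grammatical inference, learning from experts, identification with probability one, stochastic finite automata, lower bounds, multiplicative chaos.

## 1 Introduction and Related work

Stochastic automata are usually inferred from a multisample, in which strings are repeated according to their probabilities. Deterministic automata can then be identified in the limit by state merging [CO94]. Non deterministic ones can also be identified with probability one [DE04]. Exact identification cannot in general be obtained from a polynomial quantity of data [HO04].

De la Higuera [Hig98] proposed another source of examples. An *expert* draws each string from the target distribution conditioned on the strings not yet given. Frequencies disappear, and the probabilities have to be read from the order. He gave algorithms for restricted classes of deterministic automata. He then asked when a polynomial amount of data is enough, and whether further experts, or even just a second one, can help. We know of no published answer to the last question.

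There is a good reason to expect that, in the limit, they cannot. If $k$ independent experts tell two distributions apart with probability one, so does one expert (Proposition 4). Any gain must therefore be invisible when targets are compared two at a time.

We prove that such a gain exists at every level. For $d\ge1$ and $0<\alpha\le1$ we construct a class of four-state non deterministic automata over $d+2$ letters, with $d$ unknown real parameters. One expert distinguishes any two of its members. However,

$$\text{the class can be learned from $k$ experts if and only if } k\alpha^2\ge d .$$

The negative half holds for all learners, computable or not. The positive half includes the case of equality, and its algorithm is polynomial in the size of the sample. The same threshold decides whether the number of states can be identified once a two-state automaton is added to the class. It also decides whether a bounded amount of data suffices, at each fixed accuracy and confidence, for two classes with rational probabilities, one of them deterministic.

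The list of an expert is known in probability as a size-biased permutation [Gne23], and in statistics as a Plackett–Luce ranking. Estimation rates are known for finitely many items with weights in a bounded range [HOX14, SRU20]. These rates improve gradually with the number of rankings.

The closest work in method concerns signals hidden in noise. It is known that pairwise singular measures need not admit a perfect estimator [MPW83]. Critical signal strengths appear in [LPP01, ACHZ08], and [LPP15] studies detection and recovery of infinite signals in Gaussian noise. Our threshold corresponds to that of Kahane's Gaussian multiplicative chaos [Kah85], where the role of Hausdorff dimension also appears. The link between chaos and absolute continuity of a randomly shifted noise is developed in [Sha16]. Our lower bound adapts the truncated second moment argument of Berestycki [Ber17]. What is new here is that a four-state automaton, observed only through the order of its strings, produces this phenomenon, and the hierarchy that follows. No theorem on multiplicative chaos is assumed.

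Section 2 gives the definitions, the automata and the rank statistics. Section 3 deals with the probabilities and section 4 with the structure. Section 5 turns to rational probabilities and deterministic automata.

## 2 Preliminaries

Let $X$ be an alphabet. The length of a string $w$ is $|w|$, and $|w|_a$ is the number of occurrences of the letter $a$ in $w$.

A *stochastic finite automaton (sfa)* has a finite set of states and an initial distribution on them. In each state it either stops, or emits a letter and moves to a state, with prescribed real probabilities. It is *deterministic (sdfa)* if it has one initial state and the next state is determined by the current state and the letter. An sdfa without useless states is *left infinite* if infinitely many strings lead from the initial state back to it [Hig98].

We consider $k$ independent experts for the same target. For each $N$, a *learner* receives the first $N$ strings of each expert. It returns a distribution, which need not come from an automaton, and an integer. Learners are measurable and may be randomised.

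**Definition 1**

A learner *learns the probabilities* of the target if its distributions converge to the target distribution on every string (equivalently, in total variation). It *learns the structure* if its integer is eventually the least number of states of an sfa generating the target. A class is learned, in either sense, if this happens with probability one for each of its members.

**The automata.** Fix $d\ge1$ and $\alpha\in(0,1]$, and put

$$X=\{a_0,\dots,a_d,\#\},\qquad D=d+2,\qquad r=\frac1{D+1},\qquad \gamma=k\alpha^2 .$$

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d,\alpha,k$, but not on the target. We write $h_n=1+\frac12+\dots+\frac1n$, so that $\ln n\le h_n\le1+\ln n$.

The parameter set is

$$\Theta=\{\theta\in\mathbb R^{d+1}:\ \|\theta\|=1,\ \theta_0,\dots,\theta_d\ge0\},$$

with the Euclidean norm. "Almost every $\theta$" refers to surface measure. A string is *marked* if it contains exactly one $\#$. Let

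$$\varphi_\theta(w)=\frac1{|w|}\prod_{l=0}^d\theta_l^{|w|_{a_l}}\quad\text{if $w$ is marked},\qquad \varphi_\theta(w)=0\quad\text{otherwise},$$

with $0^0=1$. Put $\sigma=1-r\sum_l\theta_l$, which is at least $2r$. The automaton $A_\theta$ is the following.

| state | loops | other transitions | stopping probability |
|---|---|---|---|
| $q_1$ | each letter, probability $r$ | to $q_2$ on each letter, probability $r/D$ | $0$ |
| $q_2$ | each letter, probability $r$ | none | $r$ |
| $q_3$ | $a_l$, probability $r\theta_l$ | to $q_4$ on $\#$, probability $\sigma$ | $0$ |
| $q_4$ | $a_l$, probability $r\theta_l$ | none | $\sigma$ |

It starts in $q_1$ or $q_3$, with probabilities proportional to $D/r$ and $\alpha r/\sigma^2$. The automaton $A_0$ consists of $q_1$ and $q_2$ alone, and starts in $q_1$. By convention $\varphi_0=0$. We write $p_\theta$ for the distribution of $A_\theta$, and $\mathcal C(d,\alpha)=\{A_\theta:\theta\in\Theta\}$.

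**Lemma 1**

*For $\theta\in\Theta\cup\{0\}$, $p_\theta(w)$ is proportional to $|w|\,r^{|w|}(1+\alpha\varphi_\theta(w))$, with a factor between $c$ and $C$. The least number of states generating $p_\theta$ is 2 for $\theta=0$, and 4 for $\theta\in\Theta$.*

**Proof**

Let $|w|=m$. The probability of $w$ is $(r/D)\,mr^m$ from $q_1$, and $(\sigma^2/r)\,mr^m\varphi_\theta(w)$ from $q_3$. This gives the first claim.

For $\theta\in\Theta$, the total probability of length $m$ is thus proportional to $m(Dr)^m+\alpha mr^m(\sum_l\theta_l)^{m-1}$. As $0<\sum_l\theta_l<D$, its generating function has two distinct double poles. For $p_0$ it has one. For an sfa with transition matrix $M$, summed over the letters, this function can be written with denominator $\det(\mathrm{Id}-xM)$. The degree of that denominator is at most the number of states. ◇

In particular,

$$\theta_l=\frac2\alpha\left(\frac{p_\theta(a_l\#)}{p_\theta(\#\#)}-1\right).\tag{1}$$

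Conversely $\theta\mapsto p_\theta$ is uniformly continuous on $\Theta$ in total variation, by dominated convergence and compactness. Learning the probabilities therefore amounts to estimating $\theta$. By (1), a multisample of size $O(1/\varepsilon^2)$ does this within $\varepsilon$ at any fixed confidence.

The automata are designed for the following identity. There are $m$ positions for $\#$, so for $t,\theta\in\Theta$,

$$\sum_{|w|=m}\varphi_t(w)\varphi_\theta(w)=\frac{\langle t,\theta\rangle^{m-1}}m .\tag{2}$$

Let $K_n(t,\theta)$ be the sum of (2) over $1\le m\le n$, and let $K_n(t,0)=0$. Then $K_n(\theta,\theta)=h_n$. If $x=\|t-\theta\|$, then $\langle t,\theta\rangle=1-x^2/2\in[0,1]$. A geometric series and Bernoulli's inequality give

$$\sum_{l>m}\frac{\langle t,\theta\rangle^{l-1}}l\le\frac2{(m+1)x^2}\quad(m\ge0),\qquad\quad 0\le h_n-K_n(t,\theta)\le\frac{nx^2}2 .\tag{3}$$

Informally, strings of length at most $n$ resolve $\theta$ to within $n^{-1/2}$. Naming $\theta$ to that precision takes $\frac d2\ln n$ nats, and the experts supply about $\frac\gamma2\ln n$.

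The next lemma is the usual representation of sampling without repetition [Gne23].

**Lemma 2**

*For $1\le j\le k$ and non empty $w$, let $Y^j_w$ be independent exponential variables of rate $1+\alpha\varphi_\theta(w)$. Listing the strings by increasing $Y_w^j/(|w|r^{|w|})$, for each $j$, gives $k$ independent experts for $A_\theta$. After $N$ examples, every expert has listed all non empty strings of length at most $n$, except with probability at most $kD^{n+1}\exp(-cNr^n)$.*

**Proof**

The rates of the rescaled variables are summable and proportional to $p_\theta(w)$. Their minimum is attained at $w$ with probability $p_\theta(w)$, and lack of memory gives the later draws. At every draw, a given unseen string of length at most $n$ has conditional probability at least $cr^n$. A union bound concludes. ◇

We write $\Pr_\theta$ and $\mathbf E_\theta$ for this model. Let $\mathcal F_n$ be generated by the learner's random seed and the $Y^j_w$ with $|w|\le n$. The lists restricted to lengths at most $n$ are $\mathcal F_n$-measurable. We also put

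$$Z^j_w=\mathbf E_\theta Y^j_w-Y^j_w,\qquad W_n(t)=\frac1{\sqrt k}\sum_j\sum_{|w|\le n}\varphi_t(w)Z^j_w .$$

By (2), the squares of the coefficients of $W_n(t)$ sum to $h_n$.

**Lemma 3**

1. *Each $Z^j_w$ has variance in $[1/4,1]$. For finitely many real coefficients $g^j_w$, $\ \mathbf E_\theta\big(\sum g^j_wZ^j_w\big)^6\le C\big(\sum (g^j_w)^2\big)^3$.*
2. *For $y\ge0$, $\ \mathbf E_\theta\exp(yW_n(t))\le\exp(y^2h_n/2)$.*

**Proof**

The rates lie in $[1,2]$, which gives the variances and bounds the moments of order at most six. When the sixth power is expanded, only the exponent patterns $(6)$, $(4,2)$, $(3,3)$ and $(2,2,2)$ contribute. Each contributes at most $C(\sum (g^j_w)^2)^3$.

For $g\ge0$ and $u=g/(1+\alpha\varphi_\theta(w))$, we have $\mathbf E_\theta\exp(gZ^j_w)=e^u/(1+u)\le e^{g^2/2}$. The second claim follows by independence. ◇

**Scores.** The learner does not see the $Y^j_w$, but the unmarked strings provide a scale on which to read them. Let $R_m$ be one plus the number of unmarked strings of length $m$. For a marked $w$ of length $m$, let $\rho$ be one plus the number of unmarked strings of length $m$ that expert $j$ lists before $w$. Using the rank scores of Savage [Sav56], define

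$$\hat Y^j_w=\sum_{l=1}^{\rho}\frac1{R_m+1-l},\qquad S_n(t)=\frac1{\sqrt k}\sum_j\ \sum_{w\text{ marked},\,|w|\le n}\varphi_t(w)\,(1-\hat Y^j_w).$$

The score $S_n(t)$ is available once all non empty strings of length at most $n$ have been listed.

**Lemma 4**

*For each target $A_\theta$, $\theta\in\Theta\cup\{0\}$, there is a random variable $U$ with $\mathbf E_\theta U\le C$ such that, for all $n$ and all $t\in\Theta$,*

$$\big|S_n(t)-\sqrt\gamma\,K_n(t,\theta)-W_n(t)\big|\le U .$$

**Proof**

Fix $j$ and a marked $w$ of length $m$, and write $R=R_m$. Under $\Pr_0$ the $R$ variables that determine $\rho$ are independent exponentials of rate 1. So $\rho$ is uniform and independent of their order statistics. The spacings of these order statistics are independent exponentials of rates $R,R-1,\dots,1$ [Ren53]. Hence $\hat Y^j_w=\mathbf E_0(Y^j_w\mid\rho)$, and

$$\mathbf E_0(\hat Y^j_w-Y^j_w)^2=\sum_{l=1}^R\frac{\Pr_0(\rho\ge l)}{(R+1-l)^2}=\frac{h_R}R .$$

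Under $\Pr_\theta$ only the rate of $Y^j_w$ changes among these variables, and their joint density is at most doubled.

There are $m(D-1)^{m-1}$ marked strings of length $m$, and $cD^m\le R_m\le D^m$. Let $Q^j_m$ be the sum of $(\hat Y^j_w-Y^j_w)^2$ over these strings. Then

$$\mathbf E_\theta Q^j_m\le Cm^2(1-1/D)^m .$$

So $U'=\sum_{j,m}(Q^j_m)^{1/2}$ has expectation at most $C$. By (2) and Cauchy–Schwarz at each length, replacing $\hat Y$ by $Y$ changes $S_n(t)$ by at most $U'$.

Finally, with $f=\alpha\varphi_\theta(w)$, we have $1-Y^j_w=Z^j_w+f-f^2/(1+f)$. The first two terms give $W_n(t)$ and $\sqrt\gamma K_n(t,\theta)$. As $\varphi_t(w)\le1/|w|$, the third contributes at most $\sqrt k\sum_m m^{-2}$ in absolute value. Add this constant to $U'$ to obtain $U$. ◇

**Proposition 1**

*Fix $d$. One expert distinguishes with probability one any two distinct automata taken from $\{A_0\}\cup\bigcup_{\alpha}\mathcal C(d,\alpha)$.*

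**Proof**

Take $k=1$ and $n=4^i$, and fix $t$. By Lemma 3, $W_n(t)/\ln n$ has sixth moment $O(i^{-3})$, so it tends to 0 almost surely. By (3) and Lemma 4, $S_n(t)/\ln n$ tends almost surely to $\alpha$ if $t=\theta$, and to 0 otherwise. The definition of $S_n(t)$ does not involve $\alpha$, so this also separates different values of $\alpha$. ◇

## 3 Learning the probabilities

We begin with the negative result. The lemma is stated for a general prior, since later sections use it for subclasses. It holds even for a learner that sees the variables $Y^j_w$ themselves.

**Lemma 5**

*Let $s>\gamma$ and $x_0\in[0,1]$. Let $\nu$ be a probability measure on $\Theta$ such that every ball of positive radius $x\ge x_0$ centred in $\Theta$ has measure at most $C_0x^s$. There are $C,\beta>0$, depending only on $\gamma,s,C_0$, such that the following hold for all $n\le x_0^{-2}$ (for all $n$ if $x_0=0$).*

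1. *For every $\mathcal F_n$-measurable $\hat\theta\in\mathbb R^{d+1}$ and every positive $\varepsilon\in[x_0,1]$,*
$$\int\Pr\nolimits_\theta(\|\hat\theta-\theta\|\le\varepsilon)\,d\nu(\theta)\le C\varepsilon^\beta .$$
2. *For every $H\in\mathcal F_n$, $\ \int\Pr_\theta(H)\,d\nu(\theta)\le C\Pr_0(H)^\beta$.*

**Proof**

Choose $\eta\in(0,1]$ and $\kappa$ with $(1+\eta)\gamma<2\kappa<s$. On $\mathcal F_m$, the density of $\Pr_\theta$ with respect to $\Pr_0$ is

$$L_m(\theta)=\prod_j\prod_{|w|\le m}(1+\alpha\varphi_\theta(w))\exp(-\alpha\varphi_\theta(w)Y^j_w).$$

If $Y$ is exponential of rate 1 and $f,g\ge0$, then

$$\mathbf E\big[(1+f)e^{-fY}\big]^{1+\eta}=\frac{(1+f)^{1+\eta}}{1+(1+\eta)f}\le e^{\eta(1+\eta)f^2/2},\tag{4}$$

$$\mathbf E\big[(1+f)(1+g)e^{-(f+g)Y}\big]=1+\frac{fg}{1+f+g}\le e^{fg}.\tag{5}$$

In (4) the power is inside the expectation, and the inequality is Taylor's formula for the numerator.

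*Truncation.* By (2) and (4),

$$\mathbf E_\theta [L_m(\theta)^\eta]=\mathbf E_0[L_m(\theta)^{1+\eta}]\le Cm^{\eta(1+\eta)\gamma/2}.$$

For $B\ge1$, let $G_\theta$ be the event that $L_m(\theta)\le Bm^\kappa$ for $m=n$ and for all $m\in\{1,2,4,\dots\}$ below $n$. As $\kappa>(1+\eta)\gamma/2$, Markov's inequality and a geometric sum give

$$\Pr\nolimits_\theta(G_\theta^c)\le CB^{-\eta}.\tag{6}$$

Put $M(\theta)=L_n(\theta)\mathbf 1_{G_\theta}$.

*Second moment.* Let $x=\|t-\theta\|$, so that $x\le\sqrt2$. Let $m$ be the smaller of $n$ and the least element of $\{1,2,4,\dots\}$ that is at least $x^{-2}$, with $m=n$ if $x=0$. Then $m\le2\max(x,x_0)^{-2}$.

Use $M(t)\le Bm^\kappa L_n(t)/L_m(t)$ and $M(\theta)\le L_n(\theta)$. By independence, $\mathbf E_0L_m(\theta)=1$, (2) and (5),

$$\mathbf E_0[M(t)M(\theta)]\le Bm^\kappa\exp\Big(\gamma\sum_{m<l\le n}\frac{\langle t,\theta\rangle^{l-1}}l\Big).$$

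The sum is empty if $m=n$, and otherwise it is at most 2 by (3). So the left side is at most $CB\max(x,x_0)^{-2\kappa}$.

Let $y\ge x_0$ be positive. Split the pairs with $x\le y$ into the shells $2^{-l-1}y<\max(x,x_0)\le2^{-l}y$, $l\ge0$. A non empty shell has $2^{-l}y\ge x_0$, hence measure at most $C_0(2^{-l}y)^s$. If $x_0=0$, the diagonal has measure zero. As $s>2\kappa$,

$$\iint_{\|t-\theta\|\le y}\mathbf E_0[M(t)M(\theta)]\,d\nu(t)\,d\nu(\theta)\le CBy^{s-2\kappa}.\tag{7}$$

*The two claims.* By (6), the integral in claim 1 is at most

$$CB^{-\eta}+\mathbf E_0\int\mathbf 1_{\|\hat\theta-\theta\|\le\varepsilon}\,M(\theta)\,d\nu(\theta).$$

Two points within $\varepsilon$ of $\hat\theta$ are within $2\varepsilon$ of each other. So (7) with $y=2\varepsilon$ bounds the second moment of the inner integral. The total is at most $CB^{-\eta}+C(B\varepsilon^{s-2\kappa})^{1/2}$. Take $B=\varepsilon^{-(s-2\kappa)/2}$.

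In the same way, Cauchy–Schwarz and (7) with $y=2$ bound the integral in claim 2 by $CB^{-\eta}+C(B\Pr_0(H))^{1/2}$. Take $B=\Pr_0(H)^{-1/2}$, or let $B\to\infty$ if $\Pr_0(H)=0$. ◇

**Proposition 2**

*Let $\nu$ satisfy the hypothesis of Lemma 5 with $x_0=0$. For every learner with $k$ experts and for $\nu$-almost every $\theta$, the probability that it learns the probabilities of $A_\theta$ is zero.*

**Proof**

Apply (1) to the successive hypotheses. Let $\hat\theta$ be the limit if it exists and lies in $\Theta$, and a fixed point of $\Theta$ otherwise. Success implies $\hat\theta=\theta$.

Draw $\theta$ from $\nu$, and then the variables from $\Pr_\theta$. Under this joint law, the conditional expectations $\hat\theta_n$ of $\hat\theta$ given $\mathcal F_n$ converge almost surely to $\hat\theta$. By Fatou's lemma and Lemma 5,

$$\Pr(\hat\theta=\theta)\le\liminf_n\Pr(\|\hat\theta_n-\theta\|\le\varepsilon)\le C\varepsilon^\beta$$

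for every $\varepsilon\in(0,1]$. ◇

We now turn to the algorithm, which needs grids of rational points. The map

$$u\longmapsto\frac{(1-\|u\|^2,\ 2u)}{1+\|u\|^2}$$

sends the non negative part of the unit ball of $\mathbb R^d$ onto $\Theta$. It multiplies distances by a factor between 1 and 2. Let $T_i$ be the image of the points whose coordinates are multiples of $2^{-i}$. Then $c2^{id}\le|T_i|\le C2^{id}$. Distinct points of $T_i$ are at least $2^{-i}$ apart, and every $\theta\in\Theta$ is within $2\sqrt d\,2^{-i}$ of $T_i$.

Put $n_i=4^i$. We call $(i,t)$, with $t\in T_i$, an *alarm at stage $i$* if

$$S_{n_i}(t)\ge\sqrt d\,\ln n_i+i^{1/6}.\tag{8}$$

When $\gamma=d$, the true parameter passes this test only through favourable fluctuations. The algorithm therefore keeps its most recent alarm.

```
Algorithm last-alarm
input : the first N strings of each of the k experts
output : an sfa
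begin
  I ← the largest i such that every expert has listed
      all non empty strings of length at most 4^i (0 if none)
  A ← A_0
  for i = 1 to I do
    for t in T_i do
      if (i, t) is an alarm then A ← A_t
    end for
  end for
  return A
end algorithm
```

Stage $i$ is run only if $N\ge D^{n_i}$. For fixed $d$ and $k$, the parameter $t$ is thus computed in time polynomial in the size of the sample. It is enough to evaluate (8) with error at most 1, since this error can be added to $U$.

**Convergence of the algorithm.**

If the target is $A_\theta$ with $\theta\in\Theta$, call an alarm $(i,t)$ *$\varepsilon$-false* if $\|t-\theta\|\ge\varepsilon$. If the target is $A_0$, every alarm is called $\varepsilon$-false.

**Lemma 6**

*For every $\varepsilon>0$, the probability of an $\varepsilon$-false alarm at some stage $i\ge J$ tends to 0 as $J\to\infty$, uniformly in the target.*

**Proof**

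We have $U\le J^{1/6}/2$ except with probability $CJ^{-1/6}$. In that case, by Lemma 4 and (3) with $m=0$, an $\varepsilon$-false alarm $(i,t)$ with $i\ge J$ implies

$$W_{n_i}(t)\ge\sqrt d\,\ln n_i+i^{1/6}/2-2\sqrt\gamma/\varepsilon^2 .$$

By Lemma 3 with $y=\sqrt d$, this has probability at most $C_\varepsilon2^{-id}\exp(-i^{1/6}/2)$, where $C_\varepsilon$ also depends on $\varepsilon$. The sum over $t\in T_i$ and $i\ge J$ tends to 0. ◇

**Lemma 7**

*Let $\gamma\ge d$ and $\theta\in\Theta$. With probability at least $1-C/J$, there is an alarm at some stage between $J$ and $J^5$.*

**Proof**

We may suppose that $J$ is large. Put $V_0=0$ and $V_i=W_{n_i}(\theta)$ for $i\ge1$. The increments of $V$ are independent and centred. For each of them, the squared coefficients sum to a number in $[3/4,3]$. By Lemma 3 their variances lie in $[3/16,3]$ and their sixth moments are bounded.

Let $\Delta$ be the largest absolute value among the first $J^5$ increments. Then $\mathbf E\Delta^6\le CJ^5$, so $\mathbf E\Delta\le CJ$ and $\mathbf E\Delta^2\le CJ^2$.

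Let $\tau$ be the smaller of $J^5$ and the first $i$ with $V_i\notin(-J^2,J)$. Optional stopping gives

$$\tfrac3{16}\,\mathbf E\tau\le\mathbf EV_\tau^2\le\mathbf E(J^2+\Delta)^2\le CJ^4,$$

$$0=\mathbf EV_\tau\le J+\mathbf E\Delta-J^2\Pr(V_\tau\le-J^2).$$

So the events $\tau=J^5$ and $V_\tau\le-J^2$ have probability at most $C/J$. Kolmogorov's inequality gives $\Pr(\tau<J)\le3/J$. Outside these three events, $J\le\tau<J^5$ and $V_\tau\ge J$.

Let $t_i$ be a point of $T_i$ nearest to $\theta$. By (3), $h_{n_i}-K_{n_i}(t_i,\theta)\le2d$. The squared coefficients of $W_{n_i}(t_i)-V_i$ sum to twice this difference, so its sixth moment is bounded. Hence

$$|W_{n_i}(t_i)-V_i|\le J/4\quad\text{for all } 1\le i\le J^5,$$

except with probability $CJ^5/J^6$. Also $U\le J/4$, except with probability $C/J$.

When none of these exceptions occurs, Lemma 4 gives

$$S_{n_\tau}(t_\tau)\ge\sqrt\gamma\,(\ln n_\tau-2d)+J/2\ge\sqrt d\,\ln n_\tau+J^{5/6}.$$

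As $\tau^{1/6}\le J^{5/6}$, the pair $(\tau,t_\tau)$ is an alarm. ◇

**Theorem 1**

*The probabilities of $\mathcal C(d,\alpha)$ can be learned from $k$ experts if and only if $k\alpha^2\ge d$. More precisely:*

1. *If $k\alpha^2<d$, every learner fails with probability one on almost every $A_\theta$.*
2. *If $k\alpha^2\ge d$, then for all $\varepsilon,\delta>0$ there is $N(\varepsilon,\delta)$, independent of $\theta$, with the following property. With probability at least $1-\delta$, all the hypotheses of last-alarm after $N(\varepsilon,\delta)$ examples per expert are within $\varepsilon$ of $p_\theta$ in total variation.*

**Proof**

Claim 1 is Proposition 2 for normalised surface measure, with $s=d$.

For claim 2, choose $\varepsilon'$ such that $\|t-\theta\|<\varepsilon'$ implies a total variation distance at most $\varepsilon$. By Lemmas 6 and 7 there is $J$, independent of $\theta$, such that with probability at least $1-\delta/2$ there is an alarm between stages $J$ and $J^5$, and no $\varepsilon'$-false alarm from stage $J$ on. By Lemma 2 there is $N$, independent of $\theta$, after which $I\ge J^5$ with probability at least $1-\delta/2$. This proves claim 2, which implies convergence with probability one. ◇

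## 4 Learning the structure

We now add $A_0$ to the class. By Lemma 1, learning the structure means deciding in the limit between two states and four. This single bit requires as many experts as the whole parameter.

**Theorem 2**

*The structure of $\mathcal C(d,\alpha)\cup\{A_0\}$ can be learned from $k$ experts if and only if $k\alpha^2\ge d$. More precisely:*

1. *If $k\alpha^2<d$, a learner that converges to "two states" with probability one on $A_0$ does so with probability one on almost every $A_\theta$.*
2. *If $k\alpha^2\ge d$, one algorithm, polynomial in the size of the sample, learns both the structure and the probabilities.*

**Proof**

Let $\nu$ be normalised surface measure. Every event can be approximated by events of $\bigcup_n\mathcal F_n$ for the finite measure $\Pr_0+\int\Pr_\theta\,d\nu$. So the second claim of Lemma 5 extends to all events. Apply it to the event that the learner does not converge to "two states". This event is null for $\Pr_0$, hence for almost every $\Pr_\theta$. This proves claim 1.

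For claim 2, modify last-alarm as follows. If there is an alarm and the stage $i$ of the last one satisfies $(2i)^5>I$, return its $A_t$ and the integer 4. Otherwise return $A_0$ and the integer 2.

On $A_0$ there are almost surely finitely many alarms, by Lemma 6. The answer is eventually $A_0$.

On $A_\theta$, Lemma 7 and the Borel–Cantelli lemma give, almost surely, an alarm between stages $2^l$ and $2^{5l}$ for all large $l$. When $2^{5l}\le I<2^{5(l+1)}$, the last alarm has $i\ge2^l$, so $(2i)^5>I$. The algorithm therefore eventually returns 4 and the hypothesis of last-alarm. ◇

**Corollary 1**

*The following hold for learning the probabilities and, after adding $A_0$, for learning the structure.*

1. *If $1/(k+1)\le\alpha^2<1/k$, the three-letter class $\mathcal C(1,\alpha)$ can be learned from $k+1$ experts but not from $k$.*
2. *The class $\mathcal C(d,1)$ requires exactly $d$ experts, one for each unknown parameter.*
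3. *No finite number of experts suffices for $\bigcup_\alpha\mathcal C(1,\alpha)$.*

*In each of these classes, one expert distinguishes any two members with probability one.*

**Example.** For $d=1$ and $\alpha=3/4$, the only unknown is an angle. With one expert, every learner fails with probability one for almost every angle. With two, last-alarm succeeds with probability one for every angle.

For subclasses, the Hausdorff dimension $\dim_H$ takes the place of $d$. We use Frostman's lemma [Mat95, Theorem 8.8]: a compact set $F$ with $\dim_HF>s>0$ carries a probability measure giving mass $O(x^s)$ to every ball of radius $x$.

**Proposition 3**

*Let $F\subseteq\Theta$ be compact and non empty, and consider the class $\{A_\theta:\theta\in F\}\cup\{A_0\}$. If $k\alpha^2<\dim_HF$, neither its probabilities nor its structure can be learned from $k$ experts. If $k\alpha^2>\dim_HF$, both can, by a learner that is not necessarily computable.*

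**Proof**

In the first case choose $\gamma<s<\dim_HF$. Use Frostman's measure in Proposition 2 and in the proof of the first claim of Theorem 2.

In the second case choose $\dim_HF<s<\gamma$. The set $F$ is compact and has zero $s$-dimensional measure. So for each $J$ there is a finite family of pairs $(i,t)$, with $i\ge J$ and $t\in F$, such that the balls of centre $t$ and radius $2^{-i}$ cover $F$ and $\sum2^{-is}\le2^{-J}$.

Round $J$ applies test (8) to these pairs, with $s$ in place of $d$. The learner returns $A_t$ for some alarm of the last completed round, and $A_0$ if that round has none.

Almost surely $U\le J^{1/6}$ for all large $J$. An $\varepsilon$-false alarm then requires $W_{n_i}(t)\ge\sqrt s\ln n_i-2\sqrt\gamma/\varepsilon^2$. By Lemma 3 with $y=\sqrt s$, this has probability at most $C_\varepsilon2^{-is}$. These bounds have a finite sum over all rounds, so $\varepsilon$-false alarms eventually cease.

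If $\theta\in F$, choose in round $J$ a pair whose ball contains $\theta$. By (3), $K_{n_i}(t,\theta)\ge\ln n_i-1/2$. By the sixth moment bound, $W_{n_i}(t)\ge-\frac12(\sqrt\gamma-\sqrt s)\ln n_i$ except with probability $O(J^{-3})$. By Lemma 4 and Borel–Cantelli, this pair is almost surely an alarm for all large $J$. ◇

## 5 Rational probabilities and deterministic automata

In [Hig98] the probabilities are rational, so every class is countable. A classical argument [Doo49] shows that further experts then make no difference in the limit, if computability is left aside.

**Proposition 4**

*If the probabilities of a countable class can be learned from $k$ experts, then some learner identifies the target distribution exactly in the limit, with probability one, from one expert.*

**Proof**

Suppose that the laws of the infinite list under two distinct distributions of the class both dominate a non zero measure. Then their $k$-th powers both dominate its $k$-th power, which contradicts learning from $k$ experts.

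So the laws of one list are pairwise singular. As they are countably many, they are carried by disjoint events. Give every target a positive prior weight. By martingale convergence, the posterior weight of the true target tends to 1 almost surely. Return a target of greatest posterior weight. ◇

The threshold nevertheless remains, in the amount of data. From now on $\alpha$ is rational. For $\theta\in T_b$, the probabilities of $A_\theta$ are then fractions of $O(b)$ bits.

We also define a deterministic version. Let $n=4^b$ with $b\ge1$, and add a letter $z$. The sdfa $B_{b,\theta}$ loops on $z$ in its initial state with probability $2^{-n}$. Otherwise it generates a string of $p_\theta$ conditioned on having length at most $n$.

To do this it only has to remember the letter counts of the current prefix over $X$, or just its length once $\#$ has occurred twice. So $B_{b,\theta}$ has $O(n^{d+1})$ states, its structure does not depend on $\theta$, and it is left infinite. For $\theta\in T_b$ its probabilities are fractions of size polynomial in $n$. This is the setting in which [Hig98, section 3] estimates probabilities from one expert.

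**Theorem 3**

*Let $\alpha$ be rational. Consider either the class $\{A_\theta:\theta\in T_b\}$ or the class $\{B_{b,\theta}:\theta\in T_b\}$, with $b$ known to the learner.*

1. *If $k\alpha^2\ge d$, then for all $\varepsilon,\delta>0$, a number of examples independent of $b$ suffices to reach total variation error at most $\varepsilon$ with probability at least $1-\delta$.*
2. *If $k\alpha^2<d$, there are $\varepsilon_0,c>0$ such that the following holds for all large $b$. For every learner using at most $\exp(c4^b)$ examples per expert, there is a target on which its error exceeds $\varepsilon_0$ with probability at least $3/4$.*

*For the first class and large $b$, $2^{2^{O(b)}}$ examples from one expert suffice to find $\theta$ exactly with probability at least $3/4$. The doubly exponential order in claim 2 is therefore the right one.*

**Proof**

Let $n=4^b$. In both classes, the non empty strings over $X$ of length at most $n$ have the weights of Lemma 1, with a factor between $c$ and $C$. Their relative order is thus the one given by Lemma 2. All other strings have total probability at most $Ce^{-c_1n}$, for some constant $c_1>0$.

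*Claim 1.* For the first class this is Theorem 1.

For the second, $\theta\mapsto B_{b,\theta}$ is uniformly continuous in total variation, uniformly in $b$. Indeed the weights are truncations of those of $A_\theta$, and their sum is bounded below. Choose $J$ as in the proof of Theorem 1.

If $b\ge J^5$, run stages 1 to $J^5$ and return $B_{b,t}$ for the last alarm. The strings these stages use have probabilities bounded below independently of $b$. So a number of examples independent of $b$ suffices.

Only finitely many targets have $b<J^5$. For them, compare the ranks of $z^ma_l\#$ and $z^m\#\#$ for $m=0,1,\dots$, as in [Hig98]. For each $l$ these are independent Bernoulli trials with odds $1+\alpha\theta_l/2$. A bounded number of trials determines $\theta\in T_b$ with the required confidence, and so does a bounded number of examples.

*Claim 2.* Let $l=\lfloor c_2n\rfloor$ for a small constant $c_2\in(0,1)$, and let $N=\lfloor D^l/2\rfloor$. Then $N\ge\exp(c4^b)$ for some $c>0$ and all large $b$.

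At each of the first $N$ draws of an expert, at least $N$ strings of $X^l$ are unseen. Their total probability is at least $cNr^l$. So the probability that the sample contains a string outside $X^{\le n}$ is at most

$$kN\cdot\frac{Ce^{-c_1n}}{cNr^l}.$$

This tends to 0 if $c_2$ is small enough. Outside this event, the sample consists of the first $N$ entries of the lists restricted to $X^{\le n}$, which are $\mathcal F_n$-measurable.

The probability of $\#\#$ is bounded below. So for small $\varepsilon_0$, formula (1) turns a hypothesis with error at most $\varepsilon_0$ into an estimate within $C\varepsilon_0$ of $\theta$.

The uniform measure on $T_b$ satisfies the hypothesis of Lemma 5 with $s=d$, $x_0=2^{-b}$ and $C_0$ independent of $b$. Hence the probability of success, averaged over $T_b$, is at most $C\varepsilon_0^\beta+o(1)$. This is less than $1/4$ for small $\varepsilon_0$ and large $b$.

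*The upper bound with one expert.* Let $m=n^{C_1}$ for a large integer constant $C_1\ge4$, and return a maximiser of $S_m$ on $T_b$. For $t\ne\theta$ in $T_b$, (3) gives $K_m(t,\theta)\le h_n+2\le\frac14\ln m+3$. On the other hand $K_m(\theta,\theta)\ge\ln m$.

By Lemma 3, $W_m(t)\ge\frac\alpha4\ln m$ has probability at most $m^{-\alpha^2/64}$. If $C_1$ is large, the sum of these bounds over $T_b$ tends to 0. By the inequalities of Chebyshev and Markov, $|W_m(\theta)|$ and $2U$ are at most $\frac\alpha8\ln m$ with probability tending to 1.

Lemma 4 then gives $S_m(\theta)>S_m(t)$ for all $t\ne\theta$ in $T_b$. By Lemma 2, the scores are available after $\exp(Cm)=2^{2^{O(b)}}$ examples, with probability tending to 1. ◇

For every $k$, take $d=1$ and a rational $\alpha$ with $1/(k+1)\le\alpha^2<1/k$. We obtain left infinite sdfa with four letters and $O(n^2)$ states. At a small fixed error and a fixed confidence, they need exponentially many examples in $n$ from $k$ experts, and a constant number from $k+1$.

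## Conclusion

A second expert can help, and so can each further one. For the four-state classes $\mathcal C(d,\alpha)$, exactly $\lceil d/\alpha^2\rceil$ experts are needed, both for the probabilities and, with $A_0$ added, for the structure. It follows that identification from an expert cannot be extended to non deterministic automata with real probabilities by assuming only that targets are pairwise distinguishable.

The impossibility in the limit needs an uncountable class, and our examples of it are non deterministic. For rational probabilities, and for deterministic automata, the separation we prove concerns the amount of data. Our learner is polynomial in the size of its sample, but we do not claim that $N(\varepsilon,\delta)$ is polynomial in $1/\varepsilon$ or $1/\delta$.

Three questions are left open. Do three states suffice for a strict hierarchy in the limit? Which compact subclasses can be learned in the boundary case $k\alpha^2=\dim_HF$? Can the number of experts required by a parametrised family of automata be computed from its description?
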